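\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Do Lipschitz pay-as-bid auction games need concave demand?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pay-as-bid auction game in which asymmetric producers without capacity constraints submit Lipschitz supply functions and face a deterministic demand with a finite maximum price. Vanelli, Como and Fagnani proved that a pure-strategy Nash equilibrium exists if demand is smooth and concave and costs are smooth and convex. We prove existence for \emph{every} non-increasing demand, including discontinuous ones, for all convex costs and all Lipschitz constants. Convexity of the costs cannot be relaxed: every continuous, non-decreasing, non-convex cost function occurs in a market with affine demand that has no pure equilibrium for large Lipschitz constants. When marginal costs at zero coincide, we extend uniqueness of the equilibrium outcome from affine demand to differentiable, strictly decreasing demand that has non-decreasing elasticity and vanishes at the maximum price. Finally, let demand be strictly decreasing, costs convex, and the Lipschitz constant $K$ common. If at least two producers have marginal cost at zero no higher than the competitive price, then price and welfare in every equilibrium are within $O(1/K)$ of their competitive values, and the constant in the price bound is sharp.
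\end{abstract}

\section{Introduction}

Electricity auctions pay accepted offers either the market-clearing price or the price written in each offer. The second rule, known as pay-as-bid, is common in balancing markets and is regularly proposed for day-ahead markets. A basic obstacle to assessing it is that the induced games often have no Nash equilibrium in pure strategies.

\citet{VCF25} showed that a bound $K$ on the slope of the submitted supply functions restores existence. Their main theorem assumes that demand is twice continuously differentiable, strictly decreasing and concave, and that costs are twice continuously differentiable and convex. They also prove uniqueness up to the clearing price for affine demand and equal marginal costs at zero, and convergence to perfect competition as $K\to\infty$ for affine demand and quadratic costs.

Concavity of demand is a strong restriction. It excludes exponential and isoelastic demand below a price cap, as well as the staircases formed by finitely many purchase orders. It also fails to survive aggregation: two groups of consumers with affine demands and different maximum prices have a non-concave total demand. In \citet{VCF25}, concavity makes the utilities quasi-concave in a scalar bid parameter, so that a fixed-point theorem applies. For general demand this property fails (Example~\ref{ex:nonqc}).

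Our main result, Theorem~\ref{th:existence}, is that the shape of demand is nevertheless irrelevant for existence. \emph{If costs are convex, then a pure Nash equilibrium exists for every non-increasing demand on a bounded price interval and for every choice of Lipschitz constants.} Demand need not be continuous, costs need not be differentiable, and the constants may differ across producers. The description of the equilibrium bids and of the active producers in \citet{VCF25} remains valid. Theorem~\ref{th:necessity} shows that no non-convex cost function can be admitted in this statement, even if demand is required to be affine.

The proof reverses the usual order of the analysis. From the costs alone, we construct a one-parameter family of demand curves on which the first-order conditions of all producers hold along a whole arc. Convexity of the costs forces all bid prices to rise along such a curve, and this monotonicity turns the first-order conditions into global optimality. The outermost curve of the family that still touches the true demand then yields an equilibrium.

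We also extend the uniqueness and convergence results of \citet{VCF25}, again for convex costs. Theorem~\ref{th:uniqueness} gives a unique outcome when marginal costs at zero are equal, for a class of differentiable demands with non-decreasing elasticity that contains all their concave demands. Theorem~\ref{th:limit} treats any strictly decreasing demand and a common constant $K$. If $m\ge2$ producers have marginal cost at zero no higher than the competitive price, then every equilibrium price exceeds that price by at most $m/((m-1)K)$ times the largest competitive output. This factor is optimal. If $m=1$, then in smooth markets with positive trade some equilibria stay away from the competitive price (Proposition~\ref{pr:one}).

\subsection{Related literature}

Competition in supply functions under uniform pricing was developed by \citet{KM89}. For pay-as-bid pricing with uncertain demand, \citet{Hol09} obtains pure equilibria among symmetric producers under a hazard rate condition, and \citet{AHP13} study mixed equilibria. \citet{CJS25} compare the two pricing rules when capacity-constrained producers submit single prices, a setting in which pure pay-as-bid equilibria may not exist. The Lipschitz model was introduced by \citet{VCF23} for affine demand and quadratic costs. To our knowledge, the most general existence theorem for it is \citet[Theorem~1 and Corollary~1]{VCF25}. The observation that best responses are affine with maximal slope up to the clearing price is due to these two papers.

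Cournot competition provides a useful contrast. There, curvature assumptions on demand can be dropped when firms have \emph{identical} convex costs \citep{McM64,RS76}. For asymmetric firms they cannot: \citet{Nov85} gives a duopoly with linear costs and no equilibrium. Theorem~\ref{th:existence} shows that Lipschitz pay-as-bid games have no such obstruction.

Several ideas used below have well-known precedents. Describing oligopoly equilibria as maximizers of a fictitious objective goes back to \citet{BV85} and \citet{Sla94}, and our curves may be read as the level sets of such an objective. Related constructions for aggregative games \citep{DHZ06,Jen10} assume monotone best responses, which we do not. The passage from local to global optimality through monotonicity adapts the single-crossing argument of screening theory \citep{Mir71,GL84}. Our uniqueness proof compares market shares, in the manner of \citet{CH05}. That two competing sellers can suffice for a competitive outcome is familiar from price--quantity market games \citep{Dub82,Sim84}.

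\subsection{Structure of the paper}

Section~\ref{sec:model} defines the game and describes its best responses. Section~\ref{sec:existence} proves existence and shows that convex costs are needed. Section~\ref{sec:uniqueness} deals with uniqueness, and Section~\ref{sec:limit} with large Lipschitz constants. Section~\ref{sec:conclusion} concludes. The construction of the auxiliary demand curves is justified in Appendix~\ref{app}.

\section{Model and problem formulation}\label{sec:model}

\subsection{Pay-as-bid auction games}

Let $\N=\{1,\dots,n\}$ be the set of producers. A \emph{cost function} is a continuous non-decreasing function $C_i:\R_+\to\R_+$. Additive constants play no role, so we take $C_i(0)=0$. Convexity is assumed only where stated. The left and right derivatives of a convex function $C$ are denoted by $C^-$ and $C^+$.

A \emph{demand function} is a non-increasing function $D:[0,\hat p]\to\R_+$ that is positive on $[0,\hat p)$, where $0<\hat p<\infty$. At jumps we take $D$ to be left-continuous, so that it is upper semicontinuous. We write $D(p+)$ for the right limit and set $D(\hat p+)=0$. The case $D(\hat p)>0$ corresponds to a price cap.

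For $K>0$, let $\Lip_K$ be the set of non-decreasing $K$-Lipschitz functions on $[0,\hat p]$ that vanish at $0$.

\begin{definition}[PAB auction game]
Given cost functions $C_i$, a demand function $D$ and constants $K_i>0$, each producer $i$ chooses a supply function $S_i$ in $\Lip_{K_i}$. The profile $S$ determines the \emph{clearing price} and the quantities sold,
\begin{equation}\label{eq:clearing}
p^*=\max\Big\{p\in[0,\hat p]:\ \sum_{j}S_j(p)\le D(p)\Big\},\qquad q_i^*=S_i(p^*),
\end{equation}
and producer $i$ receives the utility
\[
u_i(S)=p^*q_i^*-\int_0^{p^*}S_i(p)\dd p-C_i(q_i^*).
\]
We call $(p^*,q^*)$ the \emph{outcome} of $S$, and we call producer $i$ \emph{active} if $q_i^*>0$.
\end{definition}

The set in \eqref{eq:clearing} is a closed interval containing all small prices. Hence $p^*$ is well defined and positive, and
\begin{equation}\label{eq:graph}
D(p^*+)\le\sum_j q_j^*\le D(p^*).
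\end{equation}
If $D$ is continuous and strictly decreasing with $D(\hat p)=0$, then $p^*$ is the only price at which supply equals demand. The games of \citet{VCF25} are therefore special cases, with $K_i=K$ for all $i$.

\subsection{Best responses and Nash equilibria}

A \emph{Nash equilibrium} is a profile $S$ in which every $S_i$ maximizes $u_i(\cdot,S_{-i})$ over $\Lip_{K_i}$. Only pure strategies are considered. Put
\[
G_i(q)=C_i(q)+\frac{q^2}{2K_i},\qquad \pi_i(p,q)=pq-G_i(q),\qquad K_{-i}=\sum_{j\ne i}K_j,
\]
and define the non-empty compact set
\[
\F_i(S_{-i})=\Big\{(p,q)\in[0,\hat p]\times\R_+:\ q+\sum_{j\ne i}S_j(p)\le D(p)\Big\}.
\]
The next statement adapts \citet[Lemma~1]{VCF25} to our setting.

\begin{lemma}\label{le:br}
Let $S$ be a profile with outcome $(p^*,q^*)$. Then $S_i$ is a best response to $S_{-i}$ if and only if
\begin{enumerate}
\item[(a)] $S_i(p)=K_i[p-x_i]_+$ on $[0,p^*]$, with activation price $x_i=p^*-q_i^*/K_i$; and
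\item[(b)] $(p^*,q_i^*)$ maximizes $\pi_i$ over $\F_i(S_{-i})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Lipschitz bound gives $x_i\ge0$ and $S_i(p)\ge K_i[p-x_i]_+$ on $[0,p^*]$. Integrating, we get $u_i(S)\le\pi_i(p^*,q_i^*)$, with equality exactly when (a) holds. Also, $(p^*,q_i^*)\in\F_i(S_{-i})$.

It remains to show that for each $(p,q)\in\F_i(S_{-i})$ some bid earns at least $\pi_i(p,q)$. Let $q'=\min\{q,K_ip\}$ and consider the bid $t\mapsto\min\{q',K_i[t-p+q'/K_i]_+\}$. The resulting clearing price is at least $p$, and the utility is $\pi_i(p,q')$. This is at least $\pi_i(p,q)$, because $\pi_i(p,\cdot)$ is strictly decreasing on $[K_ip,\infty)$.
\end{proof}

\begin{lemma}\label{le:necessary}
Let $S$ be a Nash equilibrium and let $i$ be a producer with convex cost. Then:
\begin{enumerate}
\item[(i)] if $i$ is active, then $p^*\ge C_i^-(q_i^*)+q_i^*/K_i$;
\item[(ii)] if the sum $\kappa$ of the constants $K_j$ of the active producers $j\ne i$ is positive, then $p^*\le C_i^+(q_i^*)+q_i^*/K_i+q_i^*/\kappa$;
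\item[(iii)] $i$ is active if and only if $C_i^+(0)<p^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The points $(p^*,q)$ with $0\le q<q_i^*$ lie in $\F_i(S_{-i})$. By Lemma~\ref{le:br}(b), the left derivative of $\pi_i(p^*,\cdot)$ at $q_i^*$ is non-negative.

(ii) By Lemma~\ref{le:br}(a), $(p^*-\varepsilon,q_i^*+\kappa\varepsilon)\in\F_i(S_{-i})$ for small $\varepsilon>0$. Differentiating $\pi_i$ at $\varepsilon=0$ gives $-q_i^*+\kappa(p^*-G_i^+(q_i^*))\le0$.

(iii) If $i$ is active, then (i) gives $C_i^+(0)<p^*$. Conversely, suppose that $q_i^*=0$ and $C_i^+(0)<p<p^*$. By Lemma~\ref{le:br}(a), the rivals' total supply at $p$ is either zero or strictly smaller than at $p^*$. In both cases it is less than $D(p)$. Hence $(p,q)\in\F_i(S_{-i})$ and $\pi_i(p,q)>0$ for small $q>0$, contradicting Lemma~\ref{le:br}(b).
\end{proof}

The existence proof of \citet{VCF25} rests on quasi-concavity of the utility in the activation price. This is not available for general demand.

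\begin{example}\label{ex:nonqc}
Let $K_1=1$ and $C_1=0$, and let the rivals offer nothing. Take $D=1$ on $[0,1]$ and $D=1/5$ on $(1,3]$. The activation prices $0$, $4/5$ and $14/5$ give producer $1$ the utilities $25/50$, $9/50$ and $29/50$, respectively.
\end{example}

\section{Existence of Nash equilibria}\label{sec:existence}

Call a cost function \emph{regular} if its extension by zero to $(-\infty,0]$ is convex and infinitely differentiable on $\R$. In Sections~\ref{ss:neutral} and~\ref{ss:global} we construct an equilibrium for $n\ge2$ and regular costs. Section~\ref{ss:main} removes these restrictions, and Section~\ref{ss:necessity} examines non-convex costs.

\subsection{Neutral demand curves}\label{ss:neutral}

Let $n\ge2$ and let the costs be regular. Set $\bar K=\sum_jK_j$ and $\bar\tau=1/\bar K$. For $\tau\in[0,\bar\tau]$, put $k_i(\tau)=K_i(1-K_i\tau)$, which lies in $(0,K_i]$. Let $y_i(p,\tau)$ be the unique solution $y$ of
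\begin{equation}\label{eq:y}
y=k_i(\tau)\big(p-C_i'(y)\big),
\end{equation}
and let $Y=\sum_iy_i$. Equation \eqref{eq:y} can be rewritten as
\begin{equation}\label{eq:margin}
p-G_i'(y_i)=\frac{\tau\,y_i}{1-K_i\tau}.
\end{equation}
This is the first-order condition of producer $i$ when everyone bids with maximal slope and supply minus demand has slope $1/\tau$, that is, when demand has slope $\bar K-1/\tau$. We look for curves $\tau\mapsto(P(\tau),Y(P(\tau),\tau))$ that have exactly this slope. This leads to the initial value problem
\begin{equation}\label{eq:ode}
P_a'(\tau)=f(P_a(\tau),\tau),\qquad P_a(0)=a,\qquad\text{where}\quad
f=\frac{-\tau\,\partial_\tau Y}{\tau\,\partial_pY+1-\tau\bar K}.
\end{equation}

Appendix~\ref{app} shows that, for $a>0$, the solution is an increasing homeomorphism of $[0,\bar\tau]$ onto an interval $[a,\bar a]$. Let $\tau_a$ be its inverse. For $p\ge a$, define
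\[
q_i^a(p)=\begin{cases}y_i(p,\tau_a(p))&\text{if }p\le\bar a,\\ y_i(\bar a,\bar\tau)&\text{if }p>\bar a,\end{cases}
\qquad x_i^a(p)=p-\frac{q_i^a(p)}{K_i},\qquad E_a(p)=\sum_iq_i^a(p).
\]
These functions are continuous and do not depend on $D$. We call $E_a$ a \emph{neutral demand curve}.

\begin{proposition}\label{pr:neutral}
Let $n\ge2$ and let the costs be regular. For every $a>0$ and $i\in\N$:
\begin{enumerate}
\item[(i)] $E_a$ is non-increasing on $[a,\infty)$ and continuously differentiable on $(a,\infty)$;
\item[(ii)] $x_i^a$ is non-decreasing, and $0\le x_i^a(p)<p$;
\item[(iii)] the margin $\mu_i(p)=p-G_i'(q_i^a(p))$ is non-negative, vanishes at $a$, and satisfies
\[
q_i^a(p)\le\mu_i(p)\big(K_{-i}-E_a'(p)\big)\qquad\text{for }p>a,
\]
with equality if $p\le\bar a$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iv)] for every demand function $D$ there are $a>0$ and $p_0\in[a,\bar a]$, with $p_0\le\hat p$, such that
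\begin{equation}\label{eq:contact}
E_a(p_0)\le D(p_0),\qquad D(p)\le E_a(p)\quad\text{for all }p\in(a,\hat p].
\end{equation}
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app}. Part (ii) uses convexity of $C_i$ itself, and not merely that of $G_i$. In part (iv), $a$ is the largest parameter whose arc meets the region under the graph of $D$.

\subsection{From first-order conditions to best responses}\label{ss:global}

We now show that every point of contact gives an equilibrium.

\begin{proposition}\label{pr:global}
Let $n\ge2$ and let the costs be regular. Suppose that $a>0$ and $p_0\in[a,\bar a]$, with $p_0\le\hat p$, satisfy \eqref{eq:contact}. Then
\[
S_j(p)=K_j[p-x_j^a(p_0)]_+,\qquad j\in\N,
\]
is a Nash equilibrium with clearing price $p_0$.
\end{proposition}

\begin{proof}
We drop the index $a$. Total supply at $p_0$ is $E(p_0)\le D(p_0)$. At any $p\in(p_0,\hat p]$ it is strictly larger than $E(p_0)$, while $E(p_0)\ge E(p)\ge D(p)$. So the clearing price is $p_0$, and producer $i$ sells $q_i(p_0)$. Condition (a) of Lemma~\ref{le:br} holds. We fix $i$ and verify condition (b).

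\emph{Step 1: deviations along the neutral curve.} For $p\ge a$, let
\[
R(p)=E(p)-\sum_{j\ne i}K_j[p-x_j(p_0)]_+ .
\]
This function is continuous and non-increasing, and $R(p_0)=q_i(p_0)>0$. Except at finitely many points, $s(p)=-R'(p)$ exists and
\begin{equation}\label{eq:slope}
0\le s(p)\le K_{-i}-E'(p),\qquad\text{with }s(p)=K_{-i}-E'(p)\text{ for }p>p_0.
\end{equation}
In particular, $R$ has a unique zero $z>p_0$ and is negative beyond it. Since $q_j(p)=K_j[p-x_j(p)]_+$, we have
\[
R(p)-q_i(p)=\sum_{j\ne i}K_j\big([p-x_j(p)]_+-[p-x_j(p_0)]_+\big).
\]
The functions $x_j$ are non-decreasing, so
\begin{equation}\label{eq:cross}
R\ge q_i\ \text{ on }[a,p_0],\qquad R\le q_i\ \text{ on }[p_0,\infty).
\end{equation}

Consider the continuous function $\varphi(p)=\pi_i(p,R(p))$ on $[a,z]$. Wherever $s(p)$ exists,
\[
\varphi'(p)=R(p)-\big(p-G_i'(R(p))\big)s(p).
\]
We combine \eqref{eq:slope}, \eqref{eq:cross}, the monotonicity of $G_i'$ and Proposition~\ref{pr:neutral}(iii). On $(a,p_0)$ they give
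\[
\big(p-G_i'(R)\big)s\le\mu_is\le\mu_i(K_{-i}-E')=q_i\le R,
\]
so that $\varphi'\ge0$. On $(p_0,z)$ they give
\[
\big(p-G_i'(R)\big)s\ge\mu_is=\mu_i(K_{-i}-E')\ge q_i\ge R,
\]
so that $\varphi'\le0$. Hence $\varphi$ attains its maximum at $p_0$.

\emph{Step 2: arbitrary deviations.} Let $(p,q)\in\F_i(S_{-i})$. If $p>a$, then \eqref{eq:contact} gives $q\le R(p)\le R(a)$.

Suppose first that $q\le R(a)$. Then $0\le q\le R(\max\{p,a\})$, so $q=R(p')$ for some $p'\in[\max\{p,a\},z]$. Therefore
\[
\pi_i(p,q)\le\pi_i(p',q)=\varphi(p')\le\varphi(p_0).
\]
Suppose next that $q>R(a)$, which forces $p\le a$. Since $\mu_i(a)=0$, the concave function $\pi_i(a,\cdot)$ is maximal at $q_i(a)$, and $q_i(a)\le R(a)<q$ by \eqref{eq:cross}. Therefore
\[
\pi_i(p,q)\le\pi_i(a,q)\le\pi_i(a,R(a))=\varphi(a)\le\varphi(p_0).
\]
As $\varphi(p_0)=\pi_i(p_0,q_i(p_0))$, condition (b) holds.
\end{proof}

\subsection{Existence and characterization for arbitrary demand}\label{ss:main}

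\begin{theorem}\label{th:existence}
Consider the PAB auction game with $n\ge1$ producers, convex cost functions $C_i$, any constants $K_i>0$, and any demand function $D$ as in Section~\ref{sec:model}. Then:
\begin{enumerate}
\item[(i)] there is a Nash equilibrium of the form $S_i(p)=K_i[p-x_i]_+$, with $x_i\in[0,\hat p]$;
\item[(ii)] in every Nash equilibrium, each bid has this form on $[0,p^*]$, and producer $i$ is active if and only if $C_i^+(0)<p^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is contained in Lemmas~\ref{le:br} and~\ref{le:necessary}. We prove (i).

Let $n=1$. Among the maximizers of $\pi_1$ on the compact set $\F_1$, choose $(p,q)$ with the largest $p$. Then $q\le K_1p$, and the bid with activation price $p-q/K_1$ clears at some $p'\ge p$. The point $(p',q)$ lies in $\F_1$ and is again a maximizer. Thus $p'=p$, and Lemma~\ref{le:br} applies.

Let $n\ge2$. Extend each $C_i$ by zero to the negative axis, which preserves convexity. Fix a smooth probability density $\rho$ supported in $[0,1]$, and for integers $\ell\ge1$ put
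\[
C_i^\ell(q)=\int C_i(q-t/\ell)\,\rho(t)\dd t .
\]
These costs are regular and converge to $C_i$ uniformly on compact sets. By Propositions~\ref{pr:neutral} and~\ref{pr:global}, the game with costs $C_i^\ell$ has an equilibrium $S_j^\ell(p)=K_j[p-x_j^\ell]_+$, with outcome $(p^\ell,q^\ell)$ and $0\le x_j^\ell\le p^\ell$. Passing to a subsequence, we may assume that $x^\ell\to x$. Let $S_j(p)=K_j[p-x_j]_+$, let $(p^*,q^*)$ be the outcome of $S$, and set $\delta_\ell=\max_j|x_j^\ell-x_j|$. For all $p$ and $j$,
\begin{equation}\label{eq:shift}
S_j^\ell([p-\delta_\ell]_+)\le S_j(p),\qquad S_j([p-\delta_\ell]_+)\le S_j^\ell(p).
\end{equation}
Since $D$ is non-increasing, \eqref{eq:clearing} and \eqref{eq:shift} give $|p^\ell-p^*|\le\delta_\ell$. Hence $(p^\ell,q^\ell)\to(p^*,q^*)$ and $x_j\le p^*$. In particular, $S$ satisfies condition (a) of Lemma~\ref{le:br}.

If $(p,q)\in\F_i(S_{-i})$, then $([p-\delta_\ell]_+,q)\in\F_i(S_{-i}^\ell)$ by \eqref{eq:shift}. Let $\pi_i^\ell$ be defined as $\pi_i$ with $C_i^\ell$ in place of $C_i$. Lemma~\ref{le:br} gives
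\[
\pi_i^\ell([p-\delta_\ell]_+,q)\le\pi_i^\ell(p^\ell,q_i^\ell).
\]
In the limit, $\pi_i(p,q)\le\pi_i(p^*,q_i^*)$. This is condition (b), so $S$ is a Nash equilibrium.
\end{proof}

\subsection{Convexity of the costs cannot be relaxed}\label{ss:necessity}

\begin{theorem}\label{th:necessity}
Let $C_1$ be any cost function that is not convex. There are $M,\beta,\varepsilon>0$ such that the three-producer game with
\[
C_2(q)=C_3(q)=\frac{q^2}{2\beta},\qquad D(p)=M-\gamma p\ \text{ on }[0,M/\gamma],\qquad K_1=K_2=K_3=K
\]
has no Nash equilibrium whenever $0<\gamma<\varepsilon$ and $K>1/\varepsilon$.
\end{theorem}

\begin{proof}
Choose $M$ such that $C_1$ is not convex on $[0,M]$, and let $H$ be its convex envelope there. Take $r\in(0,M)$ with $H(r)<C_1(r)$. There are $r_1<r<r_2$ such that $H$ is affine on $[r_1,r_2]$ and equals $C_1$ at both endpoints. The slope $c$ of $H$ on this interval is positive, since $H(r_2)=C_1(r_2)\ge C_1(r)>H(r)$. Put $\beta=(M-r)/(2c)$.

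If no $\varepsilon$ works, then there are equilibria with outcomes $(p^\ell,q^\ell)$ along sequences $\gamma^\ell\to0$ and $K^\ell\to\infty$. All quantities are at most $M$. By Lemma~\ref{le:necessary}, producers $2$ and $3$ are active and
\[
q_j^\ell/\beta\le p^\ell\le q_j^\ell/\beta+2M/K^\ell,\qquad j=2,3.
\]
Along a subsequence, therefore, $p^\ell\to p$ and $q_1^\ell\to q=M-2\beta p\in[0,M]$.

By Lemma~\ref{le:br}(a), producers $2$ and $3$ offer nothing at the price $[p^\ell-M/K^\ell]_+$. For any $t\in[0,M)$, the point $([p^\ell-M/K^\ell]_+,t)$ thus belongs to $\F_1$ for large $\ell$. Passing to the limit in Lemma~\ref{le:br}(b), and using continuity at $t=M$, we obtain
\[
C_1(t)\ge C_1(q)+p(t-q),\qquad t\in[0,M].
\]
Hence $H(q)=C_1(q)$, and $p$ is a subgradient of $H$ at $q$. Monotonicity of subgradients yields
\[
0\le(p-c)(q-r)=-2\beta(p-c)^2 .
\]
So $p=c$ and $q=r$, which contradicts $H(r)<C_1(r)$.
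\end{proof}

Theorems~\ref{th:existence} and~\ref{th:necessity} together give a characterization. A cost function guarantees existence for all demands, all Lipschitz constants and all rivals with convex costs if and only if it is convex.

\section{Uniqueness of Nash equilibria}\label{sec:uniqueness}

By Lemma~\ref{le:br}, the outcome of an equilibrium determines all bids up to the clearing price. Unlike existence, uniqueness of the outcome does depend on the shape of demand.

\begin{theorem}\label{th:uniqueness}
Let the costs be convex. Let $D$ be continuous and strictly decreasing with $D(\hat p)=0$. Suppose that on $(0,\hat p)$ it is differentiable and its elasticity $e(p)=-pD'(p)/D(p)$ is non-decreasing. Then:
\begin{enumerate}
\item[(i)] all Nash equilibria in which every producer is active have the same outcome;
\item[(ii)] if $C_i^+(0)$ does not depend on $i$, there is exactly one equilibrium outcome.
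\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider an equilibrium in which everyone is active, so that $0<p^*<\hat p$. Put
\[
r(p)=q_i^*+D(p)-D(p^*)-K_{-i}(p-p^*).
\]
For $p$ near $p^*$ we have $(p,r(p))\in\F_i(S_{-i})$. This follows from Lemma~\ref{le:br}(a) when $p<p^*$, and from the Lipschitz bounds when $p>p^*$. Thus $\pi_i(p,r(p))$ has a local maximum at $p^*$. With $s=K_{-i}-D'(p^*)$, its one-sided derivatives give
\[
s\big(p^*-G_i^+(q_i^*)\big)\le q_i^*\le s\big(p^*-G_i^-(q_i^*)\big).
\]
Hence there is a subgradient $g_i>0$ of $G_i$ at $q_i^*$ such that
\begin{equation}\label{eq:foc}
q_i^*=(p^*-g_i)\big(K_{-i}-D'(p^*)\big).
\end{equation}
Equivalently, the market share of producer $i$ is
\begin{equation}\label{eq:share}
\frac{q_i^*}{D(p^*)}=\Big(1-\frac{g_i}{p^*}\Big)\Big(e(p^*)+\frac{p^*K_{-i}}{D(p^*)}\Big),
\end{equation}
where both factors are positive.

Let $(p,q)$ and $(\tilde p,\tilde q)$ be two distinct outcomes of this kind, with $p\le\tilde p$. Market shares sum to one, so some $i$ satisfies $\tilde q_i/D(\tilde p)\le q_i/D(p)$. If $p=\tilde p$, we can choose $i$ so that this inequality is strict. In either case $\tilde q_i<q_i$, and strict convexity of $G_i$ gives $\tilde g_i<g_i$. The first factor in \eqref{eq:share} is then strictly larger at $(\tilde p,\tilde q)$, and the second is no smaller. This contradicts the choice of $i$.

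(ii) Let $b$ be the common value. If $b\ge\hat p$, then nobody is active by Lemma~\ref{le:necessary}(iii), and the outcome is $(\hat p,0)$. Let $b<\hat p$. If nobody were active, we would have $p^*=\hat p>b$, contradicting Lemma~\ref{le:necessary}(iii). So someone is active, and by the same lemma everyone is. Now apply (i) and Theorem~\ref{th:existence}.
\end{proof}

The elasticity condition holds whenever $D$ is log-concave, and in particular whenever it is concave. Theorem~\ref{th:uniqueness} therefore extends \citet[Corollary~2]{VCF25} from affine demand to a class containing all the demands allowed in that paper. The condition cannot simply be omitted.

\begin{example}
Let $n=2$, $K_1=K_2=1$ and $C_1=C_2=0$. Then $y_i=(1-\tau)p$, and \eqref{eq:ode} gives $P_1(\tau)=(1-2\tau^2)^{-1/2}$. Hence
\[
E_1(p)=2p-\sqrt{2(p^2-1)},\qquad 1\le p\le\sqrt2 .
\]
Take a smooth, strictly decreasing $D$ with $D(\hat p)=0$ such that $D\le E_1$ on $(1,\hat p]$ and $D=E_1$ on $[1.1,1.3]$. By Proposition~\ref{pr:global}, every price in $[1.1,1.3]$ is the clearing price of an equilibrium in which both producers are active.
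\end{example}

\begin{remark}
The bids above $p^*$ do not affect the outcome, but they do affect deviations. In the setting of \eqref{eq:foc}, let $n\ge2$ and let $C_i$ be differentiable. If the rivals' bids are made constant above $p^*$, then raising the price increases the utility of producer $i$ at the rate $q_i^*+D'(p^*)(p^*-g_i)=K_{-i}(p^*-g_i)>0$. So an arbitrary continuation above $p^*$, as permitted in \citet[Remark~3]{VCF25}, need not preserve equilibrium. The equilibria of Theorem~\ref{th:existence}(i) keep the maximal slope there.
\end{remark}

\section{The competitive limit}\label{sec:limit}

In this section the costs are convex, $K_i=K$ for all $i$, and $D$ is strictly decreasing, possibly with jumps. Fix a \emph{competitive equilibrium} $(p^\circ,q^\circ)$, that is, a crossing point of the price-taking supply correspondence and the completed graph of $D$:
\[
p^\circ\in[0,\hat p],\qquad q_i^\circ\in\operatorname*{argmax}_{q\ge0}\{p^\circ q-C_i(q)\},\qquad D(p^\circ+)\le\sum_iq_i^\circ\le D(p^\circ).
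\]
The \emph{welfare} of an allocation $q$ is
\[
W(q)=\int_0^{\hat p}\min\Big\{\sum_iq_i,\,D(t)\Big\}\dd t-\sum_iC_i(q_i).
\]
If $D(p+)\le\sum_iq_i\le D(p)$, then splitting the integral at $p$ shows that, for every allocation $q'$,
\begin{equation}\label{eq:welfare}
W(q')-W(q)\le\sum_i\big[p(q_i'-q_i)-C_i(q_i')+C_i(q_i)\big].
\end{equation}
In particular, $q^\circ$ maximizes $W$. Let
\[
m=\big|\{i\in\N:\ C_i^+(0)\le p^\circ\}\big|.
\]

\begin{theorem}\label{th:limit}
Let the costs be convex, let $D$ be strictly decreasing, and let $K_i=K$ for all $i$. If $m\ge2$, then for every $K>0$ every Nash equilibrium satisfies
\[
0\le p^*-p^\circ\le\frac{m}{m-1}\,\frac{\max_iq_i^\circ}{K},\qquad
0\le W(q^\circ)-W(q^*)\le\frac{m}{m-1}\,\frac{\sum_i(q_i^\circ)^2}{4K}.
\]
\end{theorem}

\begin{proof}
Write $\theta=m/(m-1)$, $Q^*=\sum_iq_i^*$ and $Q^\circ=\sum_iq_i^\circ$. By Lemma~\ref{le:necessary}(i),
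\begin{equation}\label{eq:over}
q_j^*>q_j^\circ\quad\Longrightarrow\quad p^*>C_j^-(q_j^*)\ge C_j^+(q_j^\circ)\ge p^\circ .
\end{equation}
If $p^*<p^\circ$, then \eqref{eq:graph} gives $Q^*\ge D(p^*+)>D(p^\circ)\ge Q^\circ$, contradicting \eqref{eq:over}. Thus $p^*\ge p^\circ$.

We claim that
\begin{equation}\label{eq:under}
q_i^*<q_i^\circ\quad\Longrightarrow\quad p^*-C_i^+(q_i^*)\le\theta q_i^*/K .
\end{equation}
If $p^*>p^\circ$, then at least $m$ producers are active, and Lemma~\ref{le:necessary}(ii) applies with $\kappa\ge(m-1)K$. If $p^*=p^\circ$, then \eqref{eq:over} and $q_i^*<q_i^\circ$ give $Q^*<Q^\circ\le D(p^*)$. Hence $(p^*,q_i^*+\varepsilon)\in\F_i(S_{-i})$ for small $\varepsilon>0$, and so $p^*\le C_i^+(q_i^*)+q_i^*/K$. This proves \eqref{eq:under}.

If $p^*>p^\circ$, then $Q^*\le D(p^*)<D(p^\circ+)\le Q^\circ$. Some producer then has $q_i^*<q_i^\circ$, and hence $C_i^+(q_i^*)\le p^\circ$. The price bound follows from \eqref{eq:under}.

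Finally, apply \eqref{eq:welfare} with $(p,q)=(p^*,q^*)$ and $q'=q^\circ$. A term with $q_i^*\ge q_i^\circ$ is non-positive by Lemma~\ref{le:necessary}(i). By convexity and \eqref{eq:under}, every other term is at most
\[
\theta q_i^*(q_i^\circ-q_i^*)/K\le\theta(q_i^\circ)^2/(4K).\qedhere
\]
\end{proof}

\begin{example}
The constant in the price bound is optimal for every $m\ge2$ and $K>0$. Take $n=m$, $D(p)=1-\gamma p$, $C_1=0$, and $C_j(q)=cq^2/2$ for $j\ge2$. Then $p^\circ=0$ and $q^\circ=(1,0,\dots,0)$. All producers are active in equilibrium, and \eqref{eq:foc} gives
\[
p^*=\Big(\gamma+k+\frac{(m-1)k}{1+kc}\Big)^{-1},\qquad\text{where}\quad\frac1k=\frac1K+\frac1{\gamma+(m-1)K}.
\]
As $\gamma\to0$ and $c\to\infty$, this price tends to $m/((m-1)K)$.
\end{example}

In smooth markets with positive trade, the condition $m\ge2$ is also necessary for all equilibrium prices to converge to $p^\circ$.

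\begin{proposition}\label{pr:one}
In the setting of this section, let $n\ge2$, let $D$ and the costs be continuously differentiable, and suppose that $D(\hat p)=0$, $p^\circ<\hat p$ and $m=1$. Then there is $\eta>0$ such that, for all large $K$, some Nash equilibrium has $p^*\ge p^\circ+\eta$.
\end{proposition}

\begin{proof}
Let producer $1$ be the one counted by $m$. Then $q_1^\circ=D(p^\circ)>0$ and $C_1'(q_1^\circ)=p^\circ$. Put $b=\min\{\hat p,\min_{j\ne1}C_j'(0)\}>p^\circ$. The function $h(p)=pD(p)-C_1(D(p))$ satisfies $h\le h(p^\circ)$ on $[0,p^\circ]$, and $h'(p^\circ)=D(p^\circ)>0$. Its maximizers on $[0,b]$ therefore form a compact subset of $(p^\circ,b]$.

Let $p_K$ maximize $\pi_1(p,D(p))=h(p)-D(p)^2/(2K)$ on $[0,b]$, and let $q_K=D(p_K)$. By uniform convergence, there is $\eta>0$ such that, for all large $K$, we have $p_K\ge p^\circ+2\eta$ and $D(0)\le K\eta$. Since $q_K\le q_1^\circ$, it follows that $p_K-G_1'(q_K)\ge\eta$.

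Consider the bids $K[p-x_i]_+$ with $x_1=p_K-q_K/K\ge0$ and $x_j=p_K$ for $j\ne1$. They clear at $p_K$. For $j\ne1$, any $(p,q)\in\F_j$ with $q>0$ has $p<p_K\le C_j'(0)$, so producer $j$ is best responding.

Let $(p,q)\in\F_1$. If $q>q_K$, then $q=D(p')$ for some $p'\in[p,p_K]$, and $\pi_1(p,q)\le\pi_1(p',D(p'))\le\pi_1(p_K,q_K)$. If $q\le q_K$, then concavity in $q$ gives
\[
\pi_1(p,q)-\pi_1(p_K,q_K)\le(p-p_K)q-\eta(q_K-q).
\]
The right-hand side is non-positive when $p\le p_K$. It is also non-positive when $p>p_K$, because then $q_K-q\ge K(p-p_K)$ and $q\le K\eta$. Lemma~\ref{le:br} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With Lipschitz bids and convex costs, the pay-as-bid auction game has a pure Nash equilibrium for every non-increasing demand on a bounded price interval. No non-convex cost function shares this guarantee. The shape of demand still matters for uniqueness. For strictly decreasing demand and a common constant $K$, two producers willing to supply at the competitive price suffice to bring every equilibrium price and welfare level within $O(1/K)$ of the competitive ones.

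Our results concern a single market with deterministic demand and no capacity limits on bids. Whether the neutral curves have a useful counterpart under demand uncertainty or network constraints remains open.

\appendix
\section{Proof of Proposition \ref{pr:neutral}}\label{app}

\emph{The construction.} For $\tau\in[0,\bar\tau]$, the map $y\mapsto y+k_i(\tau)C_i'(y)$ is a smooth increasing bijection of $\R$ that fixes $0$ and has derivative at least $1$. Hence \eqref{eq:y} defines a smooth function $y_i$ on $\R\times[0,\bar\tau]$, with $y_i(0,\tau)=0$. For $p>0$ we have
\begin{equation}\label{eq:bounds}
0<y_i\le K_ip,\qquad 0<p-C_i'(y_i)\le p .
\end{equation}
Implicit differentiation gives
\begin{equation}\label{eq:derivs}
\partial_py_i=\frac{k_i}{1+k_iC_i''(y_i)}\in(0,K_i],\qquad
\partial_\tau y_i=-\frac{K_i^2\,\big(p-C_i'(y_i)\big)}{1+k_iC_i''(y_i)} .
\end{equation}
The denominator of $f$ in \eqref{eq:ode} equals $1$ at $\tau=0$ and is at least $\tau\,\partial_pY>0$ for $\tau\in(0,\bar\tau]$. So $f$ is smooth on $\R\times[0,\bar\tau]$.

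Let $L=\max_iK_i^2/k_i(\bar\tau)$. By \eqref{eq:bounds} and \eqref{eq:derivs}, $0<-\partial_\tau Y\le Lp\,\partial_pY$ for $p>0$. Consequently $0\le f(p,\tau)\le Lp$ for $p\ge0$, and $f(p,\tau)>0$ when $p,\tau>0$. For each $a\ge0$, problem \eqref{eq:ode} therefore has a unique solution on all of $[0,\bar\tau]$. It satisfies $a\le P_a(\tau)\le ae^{L\tau}$ and is jointly continuous in $(a,\tau)$.

For $a>0$ we have $P_a'>0$ on $(0,\bar\tau]$. Thus $\tau_a$ is continuous on $[a,\bar a]$ and continuously differentiable on $(a,\bar a]$, where $\tau_a'=1/f>0$.

\medskip
(i) On $(a,\bar a]$, the definition of $f$ gives
\begin{equation}\label{eq:Eprime}
E_a'(p)=\partial_pY+\frac{\partial_\tau Y}{f}=\bar K-\frac1{\tau_a(p)}\le0 .
\end{equation}
This derivative vanishes at $\bar a$, and $E_a$ is constant beyond $\bar a$.

\medskip
(ii) On $(a,\bar a)$, \eqref{eq:derivs} gives $(q_i^a)'=\partial_py_i+\tau_a'\,\partial_\tau y_i\le K_i$. Beyond $\bar a$, the function $q_i^a$ is constant. Hence $x_i^a$ is non-decreasing. The bounds on $x_i^a$ follow from \eqref{eq:bounds}.

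\medskip
(iii) By \eqref{eq:margin}, $\mu_i(a)=0$ and $\mu_i>0$ on $(a,\bar a]$. On that interval, \eqref{eq:margin} and \eqref{eq:Eprime} give
\[
q_i^a=\mu_i\,(1/\tau_a-K_i)=\mu_i\,(K_{-i}-E_a').
\]
On $[\bar a,\infty)$, both $q_i^a$ and $E_a'$ are constant while $\mu_i$ increases. This gives the inequality.

\medskip
(iv) Consider the set
\[
Z=\big\{(a,\tau)\in\R_+\times[0,\bar\tau]:\ P_a(\tau)\le\hat p,\ \ Y(P_a(\tau),\tau)\le D(P_a(\tau))\big\}.
\]
It is closed because $D$ is upper semicontinuous, and bounded because $a\le P_a(\tau)$. Since $Y(a,0)\le\bar Ka$, it contains $(a,0)$ for all small $a>0$. Choose $(a,\tau_0)\in Z$ with $a$ maximal, and put $p_0=P_a(\tau_0)$. Then $a>0$, $p_0\in[a,\bar a]$, $p_0\le\hat p$ and $E_a(p_0)\le D(p_0)$.

Suppose that $E_a(p)<D(p)$ for some $p\in(a,\hat p]$. By continuity, there is $r\in[a,p)$ with $E_a(r)<D(p)$. As $E_a$ is constant beyond $\bar a$, we may take $r\le\bar a$, so that $r=P_a(\tau)$ for some $\tau$. For $\alpha>a$ sufficiently close to $a$, continuity in the initial value and monotonicity of $D$ give
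\[
P_\alpha(\tau)<p,\qquad Y(P_\alpha(\tau),\tau)<D(p)\le D(P_\alpha(\tau)).
\]
Thus $(\alpha,\tau)\in Z$, contradicting the maximality of $a$. This proves \eqref{eq:contact}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Anderson et al.(2013)]{AHP13}
Anderson, E.~J., Holmberg, P., and Philpott, A.~B. (2013). Mixed strategies in discriminatory divisible-good auctions. \emph{RAND Journal of Economics}, 44:1--32.

\bibitem[Bergstrom and Varian(1985)]{BV85}
Bergstrom, T.~C. and Varian, H.~R. (1985). Two remarks on Cournot equilibria. \emph{Economics Letters}, 19:5--8.

\bibitem[Caragiannis et al.(2025)]{CJS25}
Caragiannis, I., Jiang, Z., and Skoulakis, S. (2025). Rethinking pricing in energy markets: Pay-as-bid vs pay-as-clear. arXiv:2507.06035.

\bibitem[Cornes and Hartley(2005)]{CH05}
Cornes, R. and Hartley, R. (2005). Asymmetric contests with general technologies. \emph{Economic Theory}, 26:923--946.

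\bibitem[Dubey(1982)]{Dub82}
Dubey, P. (1982). Price-quantity strategic market games. \emph{Econometrica}, 50:111--126.

\bibitem[Dubey et al.(2006)]{DHZ06}
Dubey, P., Haimanko, O., and Zapechelnyuk, A. (2006). Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior}, 54:77--94.

\bibitem[Guesnerie and Laffont(1984)]{GL84}
Guesnerie, R. and Laffont, J.-J. (1984). A complete solution to a class of principal-agent problems with an application to the control of a self-managed firm. \emph{Journal of Public Economics}, 25:329--369.

\bibitem[Holmberg(2009)]{Hol09}
Holmberg, P. (2009). Supply function equilibria of pay-as-bid auctions. \emph{Journal of Regulatory Economics}, 36:154--177.

\bibitem[Jensen(2010)]{Jen10}
Jensen, M.~K. (2010). Aggregative games and best-reply potentials. \emph{Economic Theory}, 43:45--66.

\bibitem[Klemperer and Meyer(1989)]{KM89}
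Klemperer, P.~D. and Meyer, M.~A. (1989). Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica}, 57:1243--1277.

\bibitem[McManus(1964)]{McM64}
McManus, M. (1964). Equilibrium, numbers and size in Cournot oligopoly. \emph{Yorkshire Bulletin of Economic and Social Research}, 16:68--75.

\bibitem[Mirrlees(1971)]{Mir71}
Mirrlees, J.~A. (1971). An exploration in the theory of optimum income taxation. \emph{Review of Economic Studies}, 38:175--208.

\bibitem[Novshek(1985)]{Nov85}
Novshek, W. (1985). On the existence of Cournot equilibrium. \emph{Review of Economic Studies}, 52:85--98.

\bibitem[Roberts and Sonnenschein(1976)]{RS76}
Roberts, J. and Sonnenschein, H. (1976). On the existence of Cournot equilibrium without concave profit functions. \emph{Journal of Economic Theory}, 13:112--117.

\bibitem[Simon(1984)]{Sim84}
Simon, L.~K. (1984). Bertrand, the Cournot paradigm and the theory of perfect competition. \emph{Review of Economic Studies}, 51:209--230.

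\bibitem[Slade(1994)]{Sla94}
Slade, M.~E. (1994). What does an oligopoly maximize? \emph{Journal of Industrial Economics}, 42:45--61.

\bibitem[Vanelli et al.(2023)]{VCF23}
Vanelli, M., Como, G., and Fagnani, F. (2023). Nash equilibria of the pay-as-bid auction with K-Lipschitz supply functions. arXiv:2306.07663.

\bibitem[Vanelli et al.(2025)]{VCF25}
Vanelli, M., Como, G., and Fagnani, F. (2025). How competitive are pay-as-bid auction games? arXiv:2504.13920.

\end{thebibliography}

\end{document}
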